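\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\overline{C}}
\newcommand{\bu}{\overline{u}}
\DeclareMathOperator{\sgn}{sgn}

\title{Model-free finite-time stabilization of nonlinear dispersed flow reactors by inlet feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tubular reactors with axial dispersion and Danckwerts boundary conditions in which only the inlet is actuated and measured. We construct one feedback law, of arbitrarily small amplitude, that uses no information on the dispersion, velocity, length, kinetics or steady-state profile. For a single reaction with a nondecreasing rate $k(C)C^n$, where $n>0$ and $k$ is a positive $C^2$ function, this law brings every bounded nonnegative initial profile exactly to the steady state in finite time. Steady states with a dead core are included. If the feed and the measurement carry errors of size $\nu$ and the feed stays nonnegative, the deviation after the same time is $O(\nu^\gamma)$ for every $\gamma<1$. We also treat non-monotone rates, and smooth multicomponent or non-isothermal kinetics with all inlet components actuated and measured. There the law stabilizes locally, in finite time, every steady state whose linearization has no zero eigenvalue, including unstable ones. Exact convergence requires error-free signals and infinitely many updates in finite time.
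\end{abstract}

\noindent\textbf{Novelty statement.}
\begin{itemize}
\item A single output feedback gives global finite-time stability for all reactors with a nondecreasing rate $k(C)C^n$, although the equation is unknown to the controller.
\item For these reactors, an input-to-state estimate with a finite transient and an almost linear gain is proved.
\item The same design gives local finite-time stability of nondegenerate steady states of smooth multicomponent and non-isothermal reactors with full inlet actuation and sensing.
\item Linear feedback with a locally bounded memory kernel is shown to be incapable of this, even for a first-order reaction with an unknown rate constant.
\end{itemize}

\section{Introduction}

A tubular reactor is most easily influenced and observed at its ends. Its mathematical model, on the other hand, is seldom known well: the dispersion coefficient comes from correlations, and the rate law is fitted to data. It is therefore natural to ask how fast a boundary feedback can restore the steady state if it does not rely on the model.

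Yevgenieva, Zuyev and Benner \cite{YZB} considered the dispersed flow tubular reactor (DFTR) with a reaction of order $n>0$. They adjusted the feed in proportion to the deviation of the inlet concentration and obtained exponential decay at a rate independent of the kinetics. They asked how sharp this rate is and proposed to study input-to-state stability. Together with Prieur \cite{YZPB}, they improved the rate to a principal eigenvalue, for $n>1$ and initial data in an invariant region, and observed that it remains bounded however the gain is tuned.

Much faster convergence is possible when the equation is known. Linear heat equations can be stabilized in finite time by state feedback \cite{CN,EPEP,Xiang} or output feedback \cite{SKV}. Dissipative semilinear equations with a $C^1$ nonlinearity can be steered exactly to a steady state by nonnegative open-loop controls \cite{PZ}. In all these constructions, the gains or controls are computed from the coefficients. When coefficients are unknown, universal and adaptive controllers \cite{Mart,LM,SK} give asymptotic convergence, and the scheme of \cite{KKC} gives exponential convergence for a linear equation with two unknown constants and a fully measured state. We are not aware of a finite-time result in which the diffusion coefficient, the domain and the nonlinearity are all unknown.

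In this paper we show that finite-time convergence needs no knowledge of the model. We use the actuator and the sensor of \cite{YZB}. Our feedback depends only on the nominal feed, an amplitude bound, a time unit and the number of components. For nondecreasing rates $k(C)C^n$ it gives global finite-time stability and an input-to-state estimate (Theorem~\ref{th:global}). For non-monotone rates of this form, and for smooth systems such as the non-isothermal reactor of \cite{HWD}, it gives local finite-time stability of every nondegenerate steady state (Theorem~\ref{th:local}). For a single reaction with $n\ge1$ whose steady states are all nondegenerate, every trajectory reaches one of them in finite time (Theorem~\ref{th:multi}).

The controller never identifies the kinetics or the state. It performs a step test slightly larger than the current deviation, and uses the recorded response to cancel both the test and the deviation. A smaller deviation permits a more accurate test. A more accurate test permits a shorter horizon, and the horizons turn out to be summable.

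Several ingredients are borrowed. Prediction from a measured step response is the principle of dynamic matrix control \cite{CR}; see \cite{CLD} for regularized data-driven prediction. Alternating probing and control phases appear in \cite{DMiller}, and a monotone adaptation parameter in \cite{Mart}. Shrinking time intervals are standard in model-based controllability; see \cite{LTT} and the survey \cite{Marbach}. Our contribution is to combine them so that the model is relearned at every scale, and to prove that the learning outpaces the growing cost of control.

\section{Basic notations and auxiliary results}

\noindent\textbf{Basic notations}

\smallskip
\noindent
\begin{tabularx}{\textwidth}{rX}
$\|z\|$ & the norm in $L^\infty((0,l);\R^q)$, with the maximum norm on $\R^q$;\\
$[y]_I$ & $:=\min_{c\in\R^q}\|y-c\|_{L^2(I)}$, the $L^2$ norm modulo constants on a time interval $I$;\\
$\mathcal Pz$ & $:=z_t-Dz_{xx}+vz_x$;\\
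$\mathcal Bz$ & $:=z(0,t)-v^{-1}Dz_x(0,t)$;\\
$K$ & a positive constant that may change from line to line. It may depend on the reactor, its steady state, the parameters of the controller and the exponent $\gamma$, but not on initial data or disturbances.
\end{tabularx}
\smallskip

We use three classical facts. In the first and the third, $D$ and $v$ are positive numbers.

\begin{lemma}[Comparison]\label{lem:comp}
Let $z\in C([0,T];L^2(0,b))\cap L^2(0,T;H^1(0,b))$ be a weak solution of $\mathcal Pz+F=0$, where $F\sgn z\ge V_0|z|-F_0$ with a bounded function $V_0$ and a constant $F_0\ge0$. Let $B\ge0$ have bounded derivatives $B_t,B_{xx}$ and satisfy $\mathcal PB+V_0B\ge F_0$. Suppose that
\begin{itemize}
\item[(i)] $|z|\le B$ at $t=0$;
\item[(ii)] at $x=0$, either $|z|\le B$ or $|\mathcal Bz|\le\mathcal BB$;
\item[(iii)] at $x=b$, either $|z|\le B$ or $z_x=B_x=0$.
\end{itemize}
Then $|z|\le B$.
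\end{lemma}

This follows by testing with $(\pm z-B)_+$ and applying Gronwall's inequality.

\begin{lemma}[Propagation of smallness]\label{lem:two}
There are absolute constants $K$ and $\theta_0\in(0,1)$ such that, if $F$ is holomorphic and $|F|\le1$ in the disc $|t-1|<3/4$, then $|F(t)|\le K\|F\|_{L^2(1/2,1)}^{\theta_0}$ for $|t-1|\le1/2$.
\end{lemma}

Indeed, $|F'|\le4$ on $[1/2,1]$, so $|F|\le K\|F\|_{L^2(1/2,1)}^{2/3}$ there. The two-constants theorem \cite[Section~4.3]{Ransford} in the slit disc gives the rest.

\begin{lemma}[Unique continuation \cite{SS}]\label{lem:uc}
Let $z,z_t,z_{xx}\in L^2((0,l)\times I)$ and $|\mathcal Pz|\le K|z|$. If $z=z_x=0$ on $\{0\}\times I$, then $z=0$.
\end{lemma}

\section{Description of the model}

We consider the system
\begin{equation}\label{model}
\begin{aligned}
&C_t=DC_{xx}-vC_x-r(C),\qquad (x,t)\in(0,l)\times(0,\infty),\\
&\mathcal BC=u(t),\qquad C_x(l,t)=0,\qquad C(\cdot,0)=C_0,
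\end{aligned}
\end{equation}
where $C(x,t)\in\R^q$, $D=\operatorname{diag}(D_1,\dots,D_q)$, and $D_i,v,l>0$. The rate $r$ belongs to one of two classes.
\begin{itemize}
\item \emph{Class I (one reaction of order $n>0$).} Here $q=1$ and $r(c)=k(c)c^n$, with $k\in C^2[0,\infty)$ and $k>0$. The data $C_0$ and $u$ are nonnegative. A constant $k$ gives the DFTR of \cite{YZB}. Michaelis--Menten and Haldane rates are also included.
\item \emph{Class II (several components).} Here $q\ge1$, and $r\in C^2(\R^q;\R^q)$ is globally Lipschitz. One component may be the temperature. Mass-action and Arrhenius terms, with heat exchange, belong to this class after a cut-off outside the operating range.
\end{itemize}
For bounded measurable $C_0$ and $u$, standard parabolic theory \cite{LSU} gives a unique weak solution that is bounded on bounded time intervals. In Class~I, $r'$ is bounded below on bounded sets, so the comparison principle holds. In particular, $0\le C\le\max(\|C_0\|,\sup u)$, and $C$ is uniformly H\"older continuous on $[0,l]\times[1,\infty)$.

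The feed and the measurement are
\begin{equation}\label{io}
u(t)=\bu+f(t)+\xi_1(t),\qquad y(t)=C(0,t)+\xi_2(t).
\end{equation}
Here $\bu$ is the constant nominal feed, and $f$ is the control, which must obey a given bound $|f|\le a$ with $a>0$. The disturbances $\xi_1,\xi_2$ are measurable and satisfy $|\xi_1|,|\xi_2|\le\nu$. In Class~I we always assume $a+\nu\le\bu$, so that $u\ge0$.

Let $\bC$ be a steady state for the feed $\bu$, and set $w=C-\bC$ and $w_0=C_0-\bC$. In Class~I, with $\rho(x)=e^{-vx/D}$, the function $Q=-D\rho\bC'$ satisfies $Q'=-\rho\,r(\bC)$ and $Q(l)=0$. Hence $\bC$ is nonincreasing and $0<\bC(0)\le\bu$. If $\bC$ has a first zero $x_0\in(0,l]$, we say that it has a \emph{dead core} $[x_0,l]$. Then $\bC'(x_0)=0$, and uniqueness for ordinary differential equations forces $n<1$. In all other cases, including Class~II, we put $x_0=l$. We write $d(x)=(x_0-x)_+$.

In the presence of a dead core, integration of $(Q^2/2)'=D\rho^2r(\bC)\bC'$ shows that $-\bC'$ is comparable to $\bC^{(n+1)/2}$ on $[0,x_0]$. Therefore
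\begin{equation}\label{profile}
K^{-1}d^\beta\le\bC\le Kd^\beta,\qquad \beta=\frac2{1-n}.
\end{equation}
In every case, the potential $V=r'(\bC)$ satisfies $|V|\le Kd^{-2}$ on $[0,x_0)$.

The linearized system is
\begin{equation}\label{lin}
\mathcal PW+VW=0\ \text{ in }(0,x_0),\qquad \mathcal BW=g,\qquad W(\cdot,0)=z,
\end{equation}
with $W(x_0,t)=0$ if there is a dead core and $W_x(l,t)=0$ otherwise. To make this precise, let $H$ be $L^2((0,x_0);\R^q)$ with the inner product $\langle z,\varphi\rangle=\sum_i\int z_i\varphi_ie^{-vx/D_i}dx$, and let
\[
\mathfrak a(W,\varphi)=\langle DW',\varphi'\rangle+\langle VW,\varphi\rangle+vW(0)\cdot\varphi(0).
\]
The domain of $\mathfrak a$ is $H^1$, with the condition $W(x_0)=0$ if there is a dead core. The form is bounded on this domain by Hardy's inequality. Equation \eqref{lin} means $\langle W_t,\varphi\rangle+\mathfrak a(W,\varphi)=vg\cdot\varphi(0)$.

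We denote the solution, extended by zero to $(0,l)$, by $W[z,g]$, and its value at $x=0$ by $Y[z,g]$. The operator $\A$ of the form is a bounded perturbation of a nonnegative self-adjoint operator, and it has compact resolvent.

\begin{definition}
The steady state $\bC$ is \emph{nondegenerate} if $0$ is not an eigenvalue of $\A$.
\end{definition}

For a nondecreasing rate of Class~I we have $V\ge0$, so this condition is automatic.

\subsection*{The feedback law}

Time is divided into \emph{epochs} of a chosen length $\tau>0$. Both classes of reactors are invariant under a change of the time unit, so we describe the law and give all proofs for $\tau=2$. Put
\begin{equation}\label{schedule}
p=2q+1,\qquad \eps_j=ae^{-j^4}\quad(j\ge0),\qquad
\mu_j=e^{-8j^3},\quad h_j=\frac1{4pj^2}\quad(j\ge p).
\end{equation}

For $j\ge p$, \emph{level $j$} consists of $q$ tests followed by $q+1$ corrections. Each of these $p$ stages lasts $4h$, where $h=h_j$. Within a stage we count time from its start and write $I_i=((i-1)h,ih)$ for $i=1,\dots,4$.

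\smallskip
\noindent\emph{Tests.} In the $i$th test, the $i$th component of $f$ equals $\eps_{j-2i}$ and the others vanish. The function $y(t)/\eps_{j-2i}$, $0<t<4h$, is stored as the $i$th column of a matrix $\widehat S(t)$. Let $\mathcal G$ be the space of all $g\in H^1_0((0,4h);\R^q)$ that vanish on $I_2\cup I_4$, and define
\[
(\widehat Gg)(t)=\int_0^t\widehat S(t-s)g'(s)\,ds .
\]

\noindent\emph{Corrections.} Apply $f=0$ on $I_1\cup I_2$. At time $2h$, find the unique minimizer $g\in\mathcal G$ of
\begin{equation}\label{ls}
[\widehat Gg-y]_{I_2}^2+[\widehat Gg]_{I_4}^2+\mu_j^2\|g'\|_{L^2(0,4h)}^2 .
\end{equation}
On $I_3\cup I_4$ apply $f=g$, with each component saturated at $\pm\eps_{j-p}$.

\smallskip
The part of $g$ on $I_1$ is never applied. It is a fictitious past input that explains the measurement, and the part on $I_3$ cancels its effect.

\begin{definition}\label{def:law}
The controller keeps a counter $N$, initially zero. During the first half of each epoch it applies $f=0$ and records the largest oscillation $m$ of a component of $y$. The epoch is \emph{active} if
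\[
m\le\frac{\eps_{p+1}}{N+1}.
\]
If the epoch is active and $m>0$, the controller starts a \emph{burst} at mid-epoch: it increases $N$ by one and runs the levels $J,J+1,J+2,\dots$ in succession, where
\[
J=\max\{j:\ m\le\eps_{j+1}\}\ge p .
\]
At all other times $f=0$.
\end{definition}

A burst lasts $\sum_{j\ge J}j^{-2}<1$, so it ends inside its epoch, and $|f|\le\eps_{J-p}\le a$ during it. The input is determined step by step by past measurements. The concatenated input is bounded and measurable, so the closed loop has a unique solution for all $t\ge0$. None of $D$, $v$, $l$, $r$, $\bC$ enters the law.

\section{Main results}

\subsection{Linear approximation near a steady state}

For $n<1$ the rate is not differentiable at a dead core. The dynamics nevertheless have a linear approximation with a superlinear remainder.

\begin{lemma}\label{lem:lin}
There are $K_0\ge1$, $\delta\in(0,1]$ and $\eta_0>0$ with the following properties. Let $\|z\|\le\eta$, $|g|\le\eta$ and $0<t\le2$. Then $\|W[z,g](t)\|\le K_0\eta$. If in addition $\eta\le\eta_0$, and $C=\bC+w$ solves \eqref{model} with $C_0=\bC+z$ and $u=\bu+g$, then $\|w(t)\|\le K_0\eta$ and
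\begin{equation}\label{rem}
t\,\|w(t)-W[z,g](t)\|+|w(0,t)-Y[z,g](t)|\le K_0\eta^{1+\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $W=W[z,g]$. In Class~I, take $\eta_0\le\bu$. Then $0\le C\le2\bu$, and $r'\ge-K$ on $(0,2\bu]$. Lemma~\ref{lem:comp} with $B=\eta e^{Kt}$ gives $|w|,|W|\le K\eta$. In Class~II, the same bounds follow from the maximum principle for $\mathcal P$, Duhamel's formula and Gronwall's inequality.

If there is no dead core, then $V$ is bounded and $r$ is $C^2$ near the range of $\bC$. The difference $e=w-W$ has zero data and satisfies $|\mathcal Pe+Ve|\le K\eta^2$. Hence $\|e(t)\|\le K\eta^2$.

Now suppose that there is a dead core, and put $\sigma=\eta^{1/(2\beta+4)}$. On $(0,2\bu]$ we have
\[
r'(c)\ge K^{-1}c^{n-1}-K,\qquad |r''(c)|\le Kc^{n-2}.
\]
Since $\eta/\sigma^\beta\to0$ as $\eta\to0$, estimate \eqref{profile} gives $(\bC+|w|)^{1-n}\le K(d^2+\sigma^2)$. Thus there are $c_1,K_1>0$, independent of $\eta$, such that
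\[
\bigl(r(\bC+w)-r(\bC)\bigr)\sgn w\ge V_0|w|,\qquad V\ge V_0,
\qquad\text{where}\quad V_0=\frac{c_1}{d^2+\sigma^2}-K_1 .
\]
For $\theta\in(0,1]$, introduce
\[
B_1=\Bigl(\frac{d^2+\sigma^2}{t+d^2+\sigma^2}\Bigr)^{\theta},\qquad
B_2=\Bigl(\frac{\sigma^2}{t+d^2+\sigma^2}\Bigr)^{\theta}.
\]
The function $d^2$ is of class $C^{1,1}$. Differentiating $\log B_i$, we get $|\mathcal PB_i|\le K\theta B_i/(d^2+\sigma^2)$, with $K$ independent of $\theta$ and $\sigma$. Fix $\theta\le\min\{1,\,c_1/K,\,vx_0/(2D)\}$. Then
\[
(\mathcal P+V_0)(e^{K_1t}B_i)\ge0,\qquad \partial_xB_1(l,t)=0,\qquad \mathcal BB_2\ge0 .
\]
Also $B_1=1$ at $t=0$, and $B_1(0,t)\ge K^{-1}$ for $t\le2$. Applying Lemma~\ref{lem:comp} to $w$ on $(0,l)$ and to $W$ on $(0,x_0)$, we obtain $|w|+|W|\le K\eta B_1$. Since $B_1\le2B_2$ where $d\le\sigma$,
\begin{equation}\label{layer}
|e|\le K\eta B_2\quad\text{on }[x_0-\sigma,l].
\end{equation}

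On $(0,x_0-\sigma)$ we have $|w|\le\bC/2$ for small $\eta$. As $\beta(2-n)=\beta+2$, Taylor's formula yields
\[
|\mathcal Pe+Ve|\le K\eta^2\sigma^{-\beta-2}=K\eta^{3/2}.
\]
Moreover, $e$ vanishes initially on this interval, and $\mathcal Be=0$. Lemma~\ref{lem:comp} with $B=Ke^{K_1t}(\eta B_2+\eta^{3/2}t)$, together with \eqref{layer}, gives $|e|\le K(\eta B_2+\eta^{3/2})$ on all of $[0,l]$. Finally, $B_2\le\sigma^{2\theta}t^{-\theta}$ and $B_2(0,t)\le(\sigma/x_0)^{2\theta}$. This proves \eqref{rem} with $\delta=\theta/(\beta+2)$.
\end{proof}

We apply the lemma with $g=f+\xi_1$, restarting the clock whenever convenient. By linearity, if $w(0)=z$ and $\|z\|,\sup|f|,\nu\le\eta\le\eta_0/2$, then
\begin{equation}\label{rem2}
t\,\|w(t)-W[z,f](t)\|+|y(t)-\bC(0)-Y[z,f](t)|\le K(\nu+\eta^{1+\delta}),\qquad 0<t\le2 .
\end{equation}

\subsection{Observability and controllability of the linearized system}

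Estimates of the next type are classical for regular potentials \cite{FR}. We need a version that allows a singular potential and ignores constant offsets, because $\bC(0)$ is unknown to the controller. The proof uses a series in time derivatives, as in the flatness method \cite{MRR}, and a telescoping argument in the spirit of \cite{LMiller}.

\begin{lemma}\label{lem:obs}
Let $\bC$ be nondegenerate, $0<h\le1$ and $z\in H$.
\begin{itemize}
\item[(a)] $\|W[z,0](h)\|\le e^{K/h}\,\bigl[Y[z,0]\bigr]_{(0,h)}$.
\item[(b)] There is $g\in H^1_0((0,h);\R^q)$ such that $W[z,g](h)=0$ and $\|g'\|_{L^2}\le e^{K/h}\|z\|_H$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $W(t)=e^{-t\A}z$, $Y=Y[z,0]$ and $\Theta=[Y]_{(0,h)}$, and first let $\|z\|_H=1$. The semigroup is holomorphic, and
\begin{equation}\label{smooth}
\|W(t)\|\le K\|W(t)\|_{H^1}\le K|t|^{-1/2}\|z\|_H\qquad(|\arg t|\le\pi/3,\ |t|\le2).
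\end{equation}
In particular, the mean $c$ of $Y$ over $(0,h)$ is at most $Kh^{-1/2}$ in modulus. Apply Lemma~\ref{lem:two} to the components of $K^{-1}h^{1/2}(Y(ht)-c)$. Cauchy's inequalities then give
\begin{equation}\label{cauchy}
|Y^{(i)}(h)|\le Kh^{-1/2}\,i!\,(2/h)^i\,\Theta^{\theta_0},\qquad
\|\partial_t^iW(h)\|\le Kh^{-1/2}\,i!\,(2/h)^i\qquad(i\ge1).
\end{equation}

For $\zeta\in\mathbb C$, let $\Psi(x,\zeta)$ be the matrix solution on $[0,x_0)$ of
\[
D\Psi''-v\Psi'-V\Psi=\zeta\Psi,\qquad \Psi(0)=I,\quad D\Psi'(0)=vI .
\]
The function $\kappa=|\zeta|^{1/2}+1/d$ is increasing in $x$, and $|\Psi''|\le K(\kappa|\Psi'|+\kappa^2|\Psi|)$. Hence $\mathcal E=|\Psi|^2+\kappa^{-2}|\Psi'|^2$ satisfies $\mathcal E'\le K\kappa\mathcal E$. It follows that $|\Psi|\le Kd^{-K_2}e^{K|\zeta|^{1/2}}$ for some $K_2\ge1$. By Cauchy's inequality on the circle $|\zeta|=i^2$, the coefficients of $\Psi=\sum_{i\ge0}\psi_i(x)\zeta^i$ obey
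\begin{equation}\label{coef}
|\psi_i(x)|\le Kd^{-K_2}e^{Ki}/(i!)^2 .
\end{equation}

Let $\mathcal RF$ be the solution of $DU''-vU'-VU=F$ with $U(0)=U'(0)=0$. Then $\psi_i=\mathcal R^i\psi_0$. The functions $U_i=\partial_t^iW(\cdot,h)$ satisfy $U_i=\psi_0Y^{(i)}(h)+\mathcal RU_{i+1}$, so
\[
U_1=\sum_{i=0}^{s-1}\psi_iY^{(i+1)}(h)+\mathcal R^sU_{s+1}\qquad(s\ge1).
\]
On $[0,b]$ with $b<x_0$, the kernel of the Volterra operator $\mathcal R$ is bounded by a multiple of the distance between its arguments. Hence the supremum norm of $\mathcal R^s$ is at most $K_b^s/(2s)!$, and by \eqref{cauchy} the last term tends to zero. Summing the series with \eqref{cauchy} and \eqref{coef}, we find
\[
|U_1(x)|\le d^{-K_2}e^{K/h}\Theta^{\theta_0}.
\]
A weighted geometric mean with the bound $|U_1|\le Kh^{-3/2}$ gives $|U_1|\le d^{-1/4}e^{K/h}\Theta^\theta$, where $\theta=\theta_0/(4K_2)$. Now $d^{-1/4}\in L^2(0,x_0)$, $U_1=-\A W(h)$, and $\A$ is invertible. By homogeneity,
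\begin{equation}\label{interp}
\|W(h)\|_H\le e^{K/h}\,\Theta^\theta\|z\|_H^{1-\theta}\qquad\text{for all }z\in H .
\end{equation}

If $\Theta=0$, we are done. Otherwise put $\omega=1-\theta/2$ and $X_i=\|W(h\omega^i)\|_H/\Theta$. Estimate \eqref{interp} on $(h\omega^{i+1},h\omega^i)$ gives $X_i\le e^{K/(h\omega^i)}X_{i+1}^{1-\theta}$. The sequence $X_i$ is bounded and $\sum_i((1-\theta)/\omega)^i<\infty$, so iteration yields $X_0\le e^{K/h}$. Using this with $h/2$ in place of $h$, and then \eqref{smooth}, we obtain (a).

(b) The adjoint $\A^*$ has the same form as $\A$, with $V$ replaced by its adjoint in $H$. Hence (a) applies to $Y^*_\varphi(t)=(e^{-t\A^*}\varphi)(0)$. For $\varphi\in D(\A^*)$ and $g\in H_0^1$, the variation of constants formula and an integration by parts give
\[
\langle W[z,g](h),\A^*\varphi\rangle
=\langle\A e^{-h\A/2}z,\,e^{-h\A^*/2}\varphi\rangle-v\int_0^hg'(t)\cdot Y^*_\varphi(h-t)\,dt .
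\]
By (a), the first term on the right is at most $e^{K/h}\|z\|_H[Y^*_\varphi]_{(0,h)}$ in modulus. The Riesz theorem in $L^2$ modulo constants provides $g'$ with zero mean and the required bound such that the right-hand side vanishes for all $\varphi$. Its primitive $g$ belongs to $H_0^1$. Since $\A^*$ is onto, $W[z,g](h)=0$.
\end{proof}

\subsection{Local finite-time stability}

In this subsection $\bC$ is nondegenerate. We write $E$ for a factor $e^{Kj^2}$, where $K$ is independent of $j$ and may increase finitely many times. Thus $e^{K/h_j}\le E$. For each fixed integer $i$,
\begin{equation}\label{ratio}
\eps_{j+i}=\eps_j\,e^{-4ij^3+O(j^2)},\qquad E\eps_{j+i}^\delta\le\mu_j\quad\text{for large }j .
\end{equation}
The three scales $j^2\ll j^3\ll j^4$ correspond to the cost of control, the accuracy of the tests and the size of the deviation.

\begin{lemma}\label{lem:level}
The following holds for all sufficiently large $j$. If $\nu\le\eps_{j+2}$ and $\|w\|\le K_0\eps_j$ at the start of level $j$, then $\|w\|\le\eps_{j+1}$ at its end.
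\end{lemma}

\begin{proof}
Write $h=h_j$ and $\mu=\mu_j$, and note that $\nu\le\mu\eps_j$.

\emph{Tests.} Let $S(t)$ be the matrix whose $i$th column is the output of \eqref{lin} for $z=0$ and $g$ equal to the $i$th unit vector. By Lemma~\ref{lem:lin} and induction, the $i$th test starts with $\|w\|\le K\eps_{j-2i+2}$ and ends with $\|w\|\le K\eps_{j-2i}$. By \eqref{rem2}, the $i$th column of $\widehat S-S$ differs from the constant $\bC(0)/\eps_{j-2i}$ by at most
\[
K\eps_{j-2i+2}/\eps_{j-2i}+K\eps_{j-2i}^\delta\le E\mu .
\]
For $g\in\mathcal G$ we have $Y[0,g](t)=\int_0^tS(t-s)g'(s)\,ds$. If $t\in I_2\cup I_4$, then $\int_0^tg'=0$, so the constants drop out:
\begin{equation}\label{ident}
|\widehat Gg-Y[0,g]|\le E\mu\|g'\|_{L^2}\quad\text{on }I_2\cup I_4 .
\end{equation}

\emph{One correction.} Suppose that it starts from the deviation $z$, where $\|z\|\le b$ and $\eps_j\le b\le E\eps_{j-2q}$. We claim that it ends with $\|w\|\le E\mu b$. By \eqref{ratio},
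\begin{equation}\label{small}
\nu+(Eb)^{1+\delta}\le2\mu b .
\end{equation}
Since $f=0$ up to time $2h$, estimate \eqref{rem2} gives
\begin{equation}\label{data}
\bigl[y-Y[z,0]\bigr]_{I_2}\le K\mu b .
\end{equation}

We first construct a competitor $g_*\in\mathcal G$. On $I_1$, let $-g_*$ be the control of Lemma~\ref{lem:obs}(b) for $z$. Then $W[0,g_*]=W[z,0]$ on $I_2$. On $I_3$, let $g_*$ be the control of the same lemma for $W[z,0](2h)$. Then $W[0,g_*]=0$ on $I_4$, and $\|g_*'\|_{L^2}\le Eb$. By \eqref{ident} and \eqref{data}, the value of \eqref{ls} at $g_*$ is at most $(E\mu b)^2$.

The minimizer $g$ does at least as well. Hence $\|g'\|_{L^2}\le Eb$, and a second use of \eqref{ident} and \eqref{data} gives
\[
\bigl[Y[0,g]-Y[z,0]\bigr]_{I_2}+\bigl[Y[0,g]\bigr]_{I_4}\le E\mu b .
\]
The input $g$ vanishes on $I_2$ and $I_4$, so Lemma~\ref{lem:obs}(a) applies on both intervals:
\begin{equation}\label{states}
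\|W[0,g](2h)-W[z,0](2h)\|+\|W[0,g](4h)\|\le E\mu b .
\end{equation}
The saturation is inactive, because $|g|\le Eb\le\eps_{j-2q-1}$ for large $j$. Thus the applied control $f$ is zero on $(0,2h)$ and equals $g$ on $(2h,4h)$. On the latter interval, $W[z,f]-W[0,g]$ solves \eqref{lin} with zero input. Therefore \eqref{states} implies $\|W[z,f](4h)\|\le E\mu b$. The claim now follows from \eqref{rem2}, used with $\eta=Eb$, and from \eqref{small}.

\emph{All corrections.} The tests leave $\|w\|\le K\eps_{j-2q}$. By the claim and \eqref{ratio}, the first $q$ corrections reduce this to $E\eps_j$. The last one reduces it to $E\mu\eps_j$, which is at most $\eps_{j+1}$ for large $j$.
\end{proof}

\begin{lemma}\label{lem:epoch}
For every $\gamma\in(0,1)$ there are $\varrho,K>0$ with the following property, whatever the value of the counter. If $\nu\le\varrho$ and an epoch starts from a deviation $z$ with $\|z\|\le\varrho$, then $\|w\|\le K(\|z\|+\nu)^\gamma$ throughout the epoch. If the epoch is active, then $\|w\|\le K\nu^\gamma$ at its end.
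\end{lemma}

\begin{proof}
By \eqref{schedule},
\begin{equation}\label{power}
\eps_{j-p}\le K\eps_{j+2}^\gamma\qquad(j\ge p).
\end{equation}
Lemma~\ref{lem:lin} gives $m\le K(\|z\|+\nu)$. If a burst occurs, then $\eps_{J+2}<m$, so $|f|\le Km^\gamma$. For small $\varrho$, the first assertion follows from Lemma~\ref{lem:lin}.

Next consider an interval of length $h_j$ in the first half of the epoch. Suppose that $m,\nu\le\eps_{j+2}$ and that the deviation $z_j$ at its start satisfies $\|z_j\|\le\eps_j$. By \eqref{rem2},
\[
\bigl[Y[z_j,0]\bigr]_{(0,h_j)}\le K(m+\nu+\eps_j^{1+\delta}).
\]
By Lemma~\ref{lem:obs}(a) and \eqref{rem2} again, the deviation at the end of the interval satisfies
\begin{equation}\label{listen}
\|w\|\le E(\eps_{j+2}+\eps_j^{1+\delta})\le\eps_{j+1}
\end{equation}
for large $j$. Fix $j_*$ such that \eqref{listen} and Lemma~\ref{lem:level} hold for $j\ge j_*$, and $2K_0\eps_{j_*-p}\le\eta_0$. Choose $\varrho$ so small that $\|z\|,\nu,m\le\eps_{j_*+1}$.

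Let the epoch be active, and put $J=\infty$ if $m=0$. Take any integer $i\ge j_*$ with $\nu\le\eps_{i+1}$, and set $J'=\min(i,J)\ge j_*$. Apply \eqref{listen} on consecutive intervals of lengths $h_{j_*},\dots,h_{J'-1}$, whose sum is less than one. This gives $\|w\|\le\eps_{J'}$ at some time in the first half of the epoch, and hence $\|w\|\le K_0\eps_{J'}$ at mid-epoch. If $J<i$, Lemma~\ref{lem:level} then applies to the levels $J,\dots,i-1$.

In either case, there is a time in the epoch at which $\|w\|\le K_0\eps_i$ and after which $|f|\le\eps_{i-p}$. By Lemma~\ref{lem:lin} and \eqref{power}, the epoch ends with $\|w\|\le K\eps_{i+2}^\gamma$. If $\nu>0$, choose $i$ maximal, so that $\eps_{i+2}<\nu$. If $\nu=0$, let $i\to\infty$.
\end{proof}

\begin{theorem}\label{th:local}
Let $\bC$ be a nondegenerate steady state of a reactor of Class~I or~II, and let $\gamma\in(0,1)$. There are $\varrho,K>0$ such that, if $\|w_0\|\le\varrho$ and $\nu\le\varrho$, the closed loop with the law of Definition~\ref{def:law} satisfies
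\[
\sup_{0\le t\le\tau}\|w(t)\|\le K(\|w_0\|+\nu)^\gamma,\qquad \|w(\tau)\|\le K\nu^\gamma .
\]
If moreover $\nu=0$, then $C(\cdot,t)=\bC$ and $f(t)=0$ for all $t\ge\tau$.
\end{theorem}

\begin{proof}
In the first epoch, $N=0$ and $m\le K(\|w_0\|+\nu)$. This epoch is therefore active if $\varrho$ is small, and Lemma~\ref{lem:epoch} gives both estimates. If $\nu=0$, then $w(\tau)=0$. Every later epoch then has $m=0$ and contains no burst.
\end{proof}

\begin{remark}
Apart from causality and time invariance, this subsection uses only the conclusions of Lemmas~\ref{lem:lin} and~\ref{lem:obs}. The same law therefore works for any other plant with $q$ inputs and $q$ outputs that satisfies them. If a noise bound $\nu>0$ is known, the proof of Lemma~\ref{lem:epoch} also shows that a burst may be stopped at a level of order $(\log(1/\nu))^{1/4}$.
\end{remark}

\subsection{Global finite-time stability}

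We now restrict attention to Class~I, so $q=1$ and $p=3$. Let $\lambda>0$ be the principal eigenvalue of
\[
-D\phi''+v\phi'=\lambda\phi,\qquad v\phi(0)=D\phi'(0),\quad\phi'(l)=0 .
\]
Its eigenfunction is positive on $[0,l]$. We normalize it by $\max\phi=1$ and put $M=1/\min\phi$.

\begin{theorem}\label{th:global}
Let $r$ be a nondecreasing rate of Class~I. Then the steady state $\bC$ exists and is unique. For every $\gamma\in(0,1)$ there is $K$ such that, for all bounded $C_0\ge0$ and all $\nu\in[0,\bu-a]$, the closed loop with the law of Definition~\ref{def:law} satisfies
\begin{align}
\|w(t)\|&\le\|w_0\|+K(\|w_0\|+\nu)^\gamma &&\text{for }t\ge0,\label{stab}\\
\|w(t)\|&\le K\nu^\gamma &&\text{for }t\ge T:=t_1+K\log(2+t_1),\label{iss}
\end{align}
where $t_1=\lambda^{-1}\log\max(1,\|w_0\|)$. In particular, if $\nu=0$, then $C(\cdot,t)=\bC$ for all $t\ge T$.
\end{theorem}

\begin{proof}
A steady state exists because $0$ and $\bu$ are a subsolution and a supersolution. Since $r$ is nondecreasing, Lemma~\ref{lem:comp} applies to $w$ with $V_0=F_0=0$. Using constants and multiples of $e^{-\lambda t}\phi$ as barriers, we get for $t\ge s$
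\begin{equation}\label{open}
\|w(t)\|\le\max\Bigl\{\|w(s)\|,\ \sup_{(s,t)}|u-\bu|\Bigr\},\qquad
\|w(t)\|\le Me^{-\lambda(t-s)}\|w(s)\|+\sup_{(s,t)}|u-\bu| .
\end{equation}
The second inequality proves uniqueness of $\bC$. It also gives
\begin{equation}\label{ball}
\|w(t)\|\le R:=M+\bu\qquad(t\ge t_1).
\end{equation}

\emph{Step 1: an invariant neighbourhood.} Let $\varrho$ and $K_3\ge3$ be constants valid in both Lemma~\ref{lem:epoch} and Theorem~\ref{th:local} for the exponent $\gamma'=\sqrt\gamma$. Choose $0<\nu_0\le\min(1,\varrho/4)$ with $K_3\nu_0^{\gamma'}\le\varrho$. For $\nu\le\nu_0$, call an endpoint of an epoch \emph{good} if $\|w\|\le K_3\nu^{\gamma'}$ there.

An epoch with a good start has a good end. This follows from Lemma~\ref{lem:epoch} if the epoch is active, and from \eqref{open} if it is not. Inside such an epoch, Lemma~\ref{lem:epoch} gives $\|w\|\le K\nu^\gamma$. So this bound holds at all times after a good endpoint.

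If $\|w_0\|+\nu\le\nu_0$, the first epoch has a good end, and \eqref{stab} follows from Theorem~\ref{th:local}. Otherwise it follows from $\|w(t)\|\le\max(\|w_0\|,\bu)$. Similarly, \eqref{iss} follows from \eqref{ball} if $\nu>\nu_0$. It remains to find a good endpoint before time $T$ when $\nu\le\nu_0$.

\emph{Step 2: reaching the neighbourhood.} Call a burst \emph{large} if $\eps_{J-3}>\varrho/4$. By \eqref{power}, a burst launched at counter value $N$ has $\eps_{J-3}\le Km^{\gamma'}\le K(N+1)^{-\gamma'}$. Hence the number of large bursts is at most a constant $N_*$, independent of the data.

Let $L\ge1$ be an integer. Starting from the first epoch endpoint not earlier than $t_1$, form $N_*+1$ consecutive blocks of $2L$ epochs. Throughout these blocks,
\[
N+1\le\overline N:=t_1+2+2L(N_*+1).
\]
We can choose $L\le K\log(2+t_1)$ such that
\[
MRe^{-2\lambda L}\le\frac\varrho2,\qquad
b:=M\varrho\,e^{-2\lambda(L-1)}\le\frac{\eps_4}{4\overline N}.
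\]
One of the blocks contains no large burst. By \eqref{open} and \eqref{ball}, $\|w\|\le\varrho$ during its last $L$ epochs. If one of these is active, it has a good end.

Otherwise $f=0$ during all of them, and $\|w\|\le b+\nu$ in the last one. Since that epoch is not active,
\[
4b\le\frac{\eps_4}{N+1}<m\le2b+4\nu .
\]
Thus $b<2\nu$ and $\|w\|\le3\nu$, so its end is good. This proves \eqref{iss}.
\end{proof}

A non-monotone rate can produce several steady states. The same law then captures one of them.

\begin{theorem}\label{th:multi}
Let $r$ be of Class~I with $n\ge1$, let $\nu=0$, and suppose that all steady states for the feed $\bu$ are nondegenerate. Then, for every bounded $C_0\ge0$, the closed-loop solution coincides with a steady state after a finite time.
\end{theorem}

\begin{proof}
We first find active epochs, starting at times $s_i\to\infty$, whose oscillations $m$ tend to zero. If there are infinitely many bursts, this follows from the activation rule. Otherwise $u=\bu$ for large $t$. The nonnegative functional
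\[
\int_0^l\rho\Bigl(\frac D2C_x^2+\int_0^Cr(c)\,dc\Bigr)dx+\frac v2\bigl(C(0,t)-\bu\bigr)^2
\]
then has derivative $-\int_0^l\rho\,C_t^2\,dx$, so $C_t$ is square integrable for large times. As $C$ is uniformly continuous, $m\to0$. The counter is eventually constant, so all late epochs are active.

Along a subsequence, $C(\cdot,s_i+\cdot)$ converges uniformly on $[0,l]\times[0,1]$ to a solution $C^\infty$ with feed $\bu$ and constant inlet value. For $0<s<1$, the difference $z=C^\infty(\cdot,\cdot+s)-C^\infty$ has $z=z_x=0$ at the inlet. It satisfies $|\mathcal Pz|\le K|z|$, because $r$ is locally Lipschitz. By Lemma~\ref{lem:uc}, $z=0$. Thus $C^\infty$ is a steady state, and it is nondegenerate by assumption. For large $i$, Lemma~\ref{lem:epoch} shows that $C$ equals this steady state at the end of the epoch starting at $s_i$. No further burst occurs.
\end{proof}

\begin{remark}
For a given reactor, the nondegeneracy assumption holds for almost every $\bu$. Indeed, solve the stationary equation backwards from $\bC(l)=c>0$, $\bC'(l)=0$, and let $\bu(c)$ be the resulting feed. The steady state is degenerate exactly when $\bu'(c)=0$, so Sard's theorem applies.
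\end{remark}

\section{Settling time and the limits of linear feedback}

We return to the power-law model of \cite{YZB}. For $n<1$, the leading term of the settling time in Theorem~\ref{th:global} cannot be improved even with full knowledge of the reactor and of its state.

\begin{proposition}
Let $r(c)=kc^n$ with a constant $k>0$.
\begin{itemize}
\item[(a)] If $n>1$, then \eqref{iss} holds with a time $T$ independent of $C_0$.
\item[(b)] If $n<1$ and $C_0\equiv c_0>0$, then no bounded feed $u\ge0$ brings the solution to $\bC$ before time $\lambda^{-1}\log c_0-K$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The function $2\bu+(k(n-1)t)^{-1/(n-1)}$ is a supersolution. Hence \eqref{ball} holds with $t_1=1$ and some $R$ independent of $C_0$. This is the only property of $t_1$ used in the proof of \eqref{iss}.

(b) Let $b'=-\lambda b-k_1b^n$ and $b(0)=c_0$, where $k_1=kM^{1-n}$. While $b>0$, the function $b(t)\phi(x)$ is a subsolution for every $u\ge0$, and
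\[
b(t)^{1-n}+k_1/\lambda=(c_0^{1-n}+k_1/\lambda)\,e^{-(1-n)\lambda t}.
\]
Thus $\|C(t)\|\ge b(t)>\bu\ge\|\bC\|$ for $t<\lambda^{-1}\log c_0-K$.
\end{proof}

Finally, we enlarge the feedback of \cite{YZB} by an arbitrary linear memory term:
\begin{equation}\label{linear}
f(t)=\alpha w(0,t)+\int_0^t\chi(t,s)\,w(0,s)\,ds .
\end{equation}
Here $\alpha\in\R$, and $\chi$ is measurable and bounded on bounded sets.

\begin{proposition}
Let $r(c)=kc$ and $\nu=0$. Fix $D,v,l$, a feedback \eqref{linear} and an initial deviation $w_0\ne0$. Then there are at most countably many $k$ for which $w$ vanishes for all large $t$.
\end{proposition}

\begin{proof}
The equation for $w$ is linear and makes sense for all $k\in\mathbb C$. The function $z=e^{kt}w$ solves
\[
\mathcal Pz=0,\qquad \mathcal Bz-\alpha z(0,t)=\int_0^te^{k(t-s)}\chi(t,s)z(0,s)\,ds=:(\mathcal K_kz(0,\cdot))(t),\qquad z_x(l,t)=0 .
\]
Let $\A_\alpha$ be the self-adjoint operator of this problem for $\chi=0$. Its inlet input-output map $G_\alpha$ is a convolution with a locally integrable kernel.

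Fix an integer $T\ge1$. On $L^2(0,T)$, the operator $G_\alpha\mathcal K_k$ is a Volterra operator with bounded kernel, and it is entire in $k$. Hence $I-G_\alpha\mathcal K_k$ is invertible for all $k$, and $z(\cdot,T)$ is an entire function of $k$. As $k\to-\infty$ along the real axis, $\|\mathcal K_k\|=O(1/|k|)$. Therefore $z(\cdot,T)\to e^{-T\A_\alpha}w_0$, which is nonzero by the spectral theorem. So $z(\cdot,T)$ vanishes for at most countably many $k$. Taking the union over $T$ completes the proof.
\end{proof}

\section{Conclusion}

The finite decay rates obtained in \cite{YZB,YZPB} reflect the choice of a static feedback. With the same sensor and actuator, and with no model, a reactor with a nondecreasing rate $k(C)C^n$, $n>0$, can be brought to its steady state in finite time. Bounded errors in the feed and the measurement leave a residual deviation that is almost linear in their size. Locally, finite-time convergence also holds at nondegenerate steady states of smooth multicomponent reactors whose inlet is fully actuated and measured.

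The schedule \eqref{schedule} was chosen to keep the proofs short. Its thresholds are far too small for direct use, and we make no claim about numerical performance. The constants and the local basin depend on the reactor. For non-monotone or multicomponent kinetics, robustness to noise is proved only over one epoch, since persistent noise keeps raising the counter. Removing this restriction, treating zero-order reactions, and using fewer actuators than components remain open.

\end{document}
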